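# A short self-contained convergence proof for data-driven tight frame iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tight frame can be adapted to an image by alternating between an orthogonal filter update and hard thresholding. Bao, Ji and Shen proved that this iteration is bounded and that all its limit points are stationary. They also proved that a proximal variant, with weights bounded above and away from zero, has finite length and converges to a stationary point. We give a simpler proof of both results under the same hypotheses. A single estimate gives stationarity for both iterations. Finite length follows from an algebraic identity applied to one cubic polynomial, and the identity is proved by differentiating a determinant. We invoke no Kurdyka–Łojasiewicz or Łojasiewicz theorem, no semi-algebraic geometry and no subdifferential calculus.

*Keywords:* Tight frame; Hard thresholding; Alternating minimization; Finite length

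## 1. Introduction

Many image restoration methods depend on a system in which the image has a sparse approximation. Tight frames are convenient for this purpose because reconstruction is simply the adjoint of decomposition. Since no fixed frame suits every image, Cai, Ji, Shen and Ye [1] proposed learning the frame from the input. Their model is

$$\min_{C\in\mathbb R^{n\times N},\ D\in\mathbb R^{n\times n}}\ \|C-D^\top Y\|^2+\lambda^2\|C\|_0\quad\text{s.t.}\quad D^\top D=I, \tag{1}$$

where $Y$ holds the image patches, $D$ the filters and $C$ the coefficients. They minimize over $D$ and $C$ in turn (Algorithm 1 below).

The convergence theory is due to Bao, Ji and Shen [2]. They showed that Algorithm 1 has limit points and that each is stationary in the Fréchet sense. They then added proximal terms with weights in a fixed interval $(a,b)$, $0<a<b<\infty$ (Algorithm 2), and showed that the whole sequence has finite length and converges to a stationary point. That conclusion rests on two substantial theorems: the abstract convergence theorem of Attouch, Bolte, Redont and Soubeyran [3], and the Kurdyka–Łojasiewicz (K–L) property of non-smooth semi-algebraic functions [4].

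This paper proves the results of [2] without either theorem. For Algorithm 2, the support of the coefficients eventually stops changing. From then on the objective agrees along the iterates with a cubic polynomial $P$ whose gradient is bounded by a multiple of the step length. The main step is to show that, for every non-zero real polynomial $P(x)$,

$$1/P\ \text{ is a polynomial in } x \text{ and } \nabla P/P.$$

This makes the step lengths summable. Besides calculus and linear algebra, the proof uses two textbook facts: Noether normalization, and the freeness of finitely generated torsion-free modules over a principal ideal domain.

## 2. Review of the tight frame construction and earlier work

This section fixes the model and the algorithms, and identifies the ideas taken from earlier papers.

### 2.1. Tight frames adapted to an image

A system with analysis operator $W$ is a *tight frame* if $W^\top W=I$. In [1], the system consists of all shifts of $n=m^2$ filters of size $m\times m$. It is a tight frame when the suitably scaled filters are the columns of an orthogonal matrix $D$. Taking the scaled $m\times m$ patches of the image as the columns of $Y$ leads to (1).

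Below, $Y\in\mathbb R^{n\times N}$ is arbitrary and $\lambda>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, also on tuples of matrices, and $\|C\|_0$ for the number of non-zero entries. For $Z=(C,D)$, let $L(Z)$ be the objective in (1) if $D$ is orthogonal, and $+\infty$ otherwise. For orthogonal $D$,

$$L(C,D)=\|C\|^2-2\langle C,D^\top Y\rangle+\|Y\|^2+\lambda^2\|C\|_0 . \tag{2}$$

### 2.2. The two iteration schemes

Starting from any $Z_0=(C_0,D_0)$, consider

$$\begin{cases}D_{k+1}\in\arg\min_D\ L(C_k,D)+\lambda_k\|D-D_k\|^2,\\[2pt] C_{k+1}\in\arg\min_C\ L(C,D_{k+1})+\mu_k\|C-C_k\|^2,\end{cases}\qquad 0\le\lambda_k,\mu_k\le b. \tag{3}$$

Any choice among the minimizers is allowed.

- **Algorithm 1** [1] is (3) with $\lambda_k=\mu_k=0$.
- **Algorithm 2** [2] is (3) with $\lambda_k,\mu_k\ge a$ for a constant $a>0$.

We recall the closed forms from [1,2], with their short proof. Put

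$$G_k=YC_k^\top+\lambda_kD_k,\qquad \widetilde C_k=\frac{D_{k+1}^\top Y+\mu_kC_k}{1+\mu_k}.$$

**Proposition 2.1.**

1. *If $G_k=U\Sigma V^\top$ is a singular value decomposition, then $UV^\top$ solves the first problem in (3). For every solution $D_{k+1}$, the matrix $D_{k+1}^\top G_k$ is symmetric.*
2. *The solutions of the second problem are obtained from $\widetilde C_k$ by keeping the entries of modulus above $\lambda/\sqrt{1+\mu_k}$ and zeroing those below. An entry at the threshold may be kept or zeroed.*

**Proof.** By (2), the first problem maximizes $\langle D,G_k\rangle=\langle U^\top DV,\Sigma\rangle\le\operatorname{tr}\Sigma$ over orthogonal $D$, and $UV^\top$ attains the bound. Differentiating along $D_{k+1}e^{tK}$ at $t=0$ gives $\langle K,D_{k+1}^\top G_k\rangle=0$ for all skew-symmetric $K$, which is the symmetry claim.

Up to a constant, the second objective is $(1+\mu_k)\|C-\widetilde C_k\|^2+\lambda^2\|C\|_0$, which is minimized entry by entry. $\square$

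### 2.3. Related work

In [2], stationarity is proved separately for the two algorithms, by passing from optimality in each block to joint stationarity; compare Tseng [5]. We keep this idea but treat both algorithms at once, using an exact bilinear identity. Ravishankar and Bresler [6] analyze limit points for related transform learning models. Finite length is obtained in [2] by checking the hypotheses of [3, Theorem 9]. The streamlined framework of Bolte, Sabach and Teboulle [7] likewise takes the non-smooth K–L property as an input.

Three devices in Section 4.2 come from earlier work.

- The eventual freezing of the support is familiar from iterative hard thresholding [8]. Zeng, Lin and Xu [9] combine it with a K–L property restricted to the support.
- Hu and Ye [10] use a polynomial Lagrangian for orthogonality constraints to obtain convergence rates in tensor approximation. They quote the gradient inequality for polynomials.
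- The final summation is the discrete form of Łojasiewicz's argument [11], as in [3,12].

These papers on algorithms quote or assume a gradient inequality, whereas we derive the one we need from Lemma 4.1. The usual proofs of such inequalities cover larger classes of functions, and use subanalytic or o-minimal geometry or resolution of singularities; see [13,14]. Closer to our argument is the use of characteristic polynomials by Denkowski [15], following Płoski, for holomorphic germs with an isolated critical point. The statement of Lemma 4.1 can also be deduced from the complex gradient inequality and the Nullstellensatz, so we do not claim it as a new fact. We know of no earlier source for the direct proof given here.

## 3. Sub-sequence convergence of both algorithms

This section applies to every sequence $Z_k=(C_k,D_k)$ satisfying (3). We use the same notion of stationarity as [2].

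**Definition 3.1.** A point $Z^*$ with $L(Z^*)<\infty$ is *stationary* if $0$ is a Fréchet subgradient of $L$ at $Z^*$, that is,

$$\liminf_{Z\to Z^*}\frac{L(Z)-L(Z^*)}{\|Z-Z^*\|}\ge0 .$$

Written out, (3) says that for all $D$ and $C$,

$$L(C_k,D_{k+1})+\lambda_k\|D_{k+1}-D_k\|^2\le L(C_k,D)+\lambda_k\|D-D_k\|^2, \tag{4}$$

$$L(Z_{k+1})+\mu_k\|C_{k+1}-C_k\|^2\le L(C,D_{k+1})+\mu_k\|C-C_k\|^2. \tag{5}$$

Taking $D=D_k$ and $C=C_k$ gives, for $k\ge1$,

$$\lambda_k\|D_{k+1}-D_k\|^2+\mu_k\|C_{k+1}-C_k\|^2\le L(Z_k)-L(Z_{k+1}). \tag{6}$$

Hence $L(Z_k)$ decreases to a limit $\ell\ge0$, and the left side of (6) tends to $0$. Also, by Proposition 2.1,

$$\text{every non-zero entry of } C_k,\ k\ge1,\text{ has modulus at least }\tau:=\lambda/\sqrt{1+b}>0. \tag{7}$$

**Theorem 3.2.** *Every sequence satisfying (3) is bounded, and so has a convergent sub-sequence. Each limit point $Z^*$ satisfies $L(Z^*)=\ell$ and*

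$$L(Z)\ge L(Z^*)-(2b+\|Y\|)\,\|Z-Z^*\|^2\qquad\text{for all }Z. \tag{8}$$

*In particular, every limit point of Algorithm 1 or Algorithm 2 is stationary.*

**Proof.** For $k\ge1$, $D_k$ is orthogonal and $\|C_k\|\le\|Y\|+\sqrt{L(Z_1)}$, so the sequence is bounded.

It suffices to prove (8) for $Z=(C,D)$ with $D$ orthogonal. Since $\ell\le L(Z_{k+1})\le L(C_k,D_{k+1})$, inequality (4) gives

$$\ell\le L(C_k,D)+b\|D-D_k\|^2 .$$

Inequality (5) at index $k-1$, together with $\|C-C_{k-1}\|^2\le2\|C-C_k\|^2+2\|C_k-C_{k-1}\|^2$, gives

$$\ell\le L(C,D_k)+2b\|C-C_k\|^2+\mu_{k-1}\|C_k-C_{k-1}\|^2 .$$

The last term tends to $0$ by (6). Along a sub-sequence converging to $Z^*=(C^*,D^*)$, (7) forces $C_k$ eventually to have the same support as $C^*$. We may therefore pass to the limit in $L(Z_k)$ and in both inequalities:

$$L(Z^*)=\ell,\qquad L(C^*,D)\ge\ell-b\|D-D^*\|^2,\qquad L(C,D^*)\ge\ell-2b\|C-C^*\|^2 .$$

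The only term of (2) that couples $C$ and $D$ is bilinear, so

$$L(C,D)=L(C^*,D)+L(C,D^*)-L(Z^*)-2\big\langle C-C^*,(D-D^*)^\top Y\big\rangle .$$

The last term has modulus at most $\|Y\|\,\|Z-Z^*\|^2$, and (8) follows. $\square$

For Algorithm 1 we may take $b=0$. The proof then also shows, as in [2], that each limit point minimizes $L$ in either block when the other is fixed.

## 4. Sequence convergence of Algorithm 2

We first prove the polynomial identity and then apply it to the iterates.

### 4.1. An identity for polynomials

We use two standard facts [16, Ch. VIII, §2 and Ch. III, §7].

- **(A)** (Noether normalization.) An integral domain that is finitely generated as an $\mathbb R$-algebra is a finitely generated module over a subring $\mathbb R[t_1,\dots,t_e]$, where $t_1,\dots,t_e$ are algebraically independent.
- **(B)** A finitely generated torsion-free module over a principal ideal domain has a basis.

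The idea is that a non-zero real polynomial in one variable which divides its own derivative must be constant. Facts (A) and (B) let us apply this observation to a determinant.

**Lemma 4.1.** *For every non-zero $P\in\mathbb R[x_1,\dots,x_d]$ there is a real polynomial $H$ in $2d$ variables such that*

$$\frac1{P(x)}=H\Big(x,\frac{\nabla P(x)}{P(x)}\Big)\qquad\text{whenever }P(x)\ne0. \tag{9}$$

**Proof.** Put $w_i=(\partial_iP)/P$, and let $B=\mathbb R[x_1,\dots,x_d,w_1,\dots,w_d]$, a subring of the field of rational functions in $x$. We must show that $1/P\in B$.

Choose $A=\mathbb R[t_1,\dots,t_e]\subset B$ by (A), and let $F$ be its fraction field. The $F$-span $FB$ of $B$ is finite-dimensional over $F$. For $u\in B$, let $M_u$ be multiplication by $u$ on this space. These operators commute, and $M_P$ is injective, hence invertible.

Fix $j$, and let $R=\mathbb R(t_l:l\ne j)[t_j]$. This is a principal ideal domain with $A\subset R\subset F$. By (B), the $R$-span of $B$ has an $R$-basis, which is also an $F$-basis of $FB$. In this basis every $M_u$, $u\in B$, is a matrix over $R$. Let a prime denote entrywise differentiation in $t_j$. Jacobi's formula gives

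$$\frac{(\det M_P)'}{\det M_P}=\operatorname{tr}\big(M_P^{-1}M_P'\big)=\sum_{i}\operatorname{tr}\big(M_P^{-1}M_{\partial_iP}M_{x_i}'\big)=\sum_i\operatorname{tr}\big(M_{w_i}M_{x_i}'\big)\in R. \tag{10}$$

For the second equality, apply the product rule to $M_P=P(M_{x_1},\dots,M_{x_d})$. Each resulting term is a real multiple of $M_uM_{x_i}'M_v$ with $u,v$ monomials in $x$. Cyclicity of the trace and commutativity give $\operatorname{tr}(M_P^{-1}M_uM_{x_i}'M_v)=\operatorname{tr}(M_P^{-1}M_{uv}M_{x_i}')$, so the terms collect as in the ordinary chain rule.

By (10), $\det M_P$ divides its derivative in $R$. It therefore has degree $0$ in $t_j$ and is a unit of $R$. Thus $M_P^{-1}$ is a matrix over $R$, and its characteristic polynomial

$$T^\nu+\alpha_1T^{\nu-1}+\dots+\alpha_\nu$$

has coefficients in $R$. These coefficients do not depend on the basis, so the conclusion holds for every $j$. Written in lowest terms, they have denominators involving no $t_j$, and so they lie in $A$.

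The Cayley–Hamilton identity for $M_P^{-1}$, multiplied by $M_P^\nu$ and applied to the vector $1$, reads $1+\alpha_1P+\dots+\alpha_\nu P^\nu=0$. Hence

$$1/P=-(\alpha_1+\alpha_2P+\dots+\alpha_\nu P^{\nu-1})\in B.\qquad\square$$

### 4.2. The finite length property

**Theorem 4.2.** *Let $Z_k$ satisfy (3) with $0<a\le\lambda_k,\mu_k\le b$. Then $\sum_k\|Z_{k+1}-Z_k\|<\infty$.*

**Proof.** Put $s_k=\|Z_k-Z_{k-1}\|$ and $r_k=L(Z_k)-\ell$. Then $r_k$ decreases to $0$, and (6) gives

$$a\,s_{k+1}^2\le r_k-r_{k+1}. \tag{11}$$

If some $r_k$ vanishes, the sequence is constant from then on, so assume that all $r_k>0$. Eventually $s_k<\tau$, and then (7) shows that the support of $C_k$ is a fixed set $S$. From now on $k$ is large, and $c_1,c_2,c_3$ are positive constants independent of $k$.

*Step 1: a cubic polynomial.* Let $\Pi_S$ be the projection that zeroes the entries outside $S$. On the Euclidean space of triples $(C,D,\Lambda)$ with $C=\Pi_SC$ and $D,\Lambda\in\mathbb R^{n\times n}$, define

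$$P(C,D,\Lambda)=\|C\|^2-2\langle C,D^\top Y\rangle+\|Y\|^2+\lambda^2|S|-\ell+\langle\Lambda,D^\top D-I\rangle .$$

Set $\Lambda_{k+1}=D_{k+1}^\top G_k-\lambda_kI$ and $X_k=(C_k,D_k,\Lambda_k)$. The sequence $X_k$ is bounded by Theorem 3.2, and $P(X_k)=r_k>0$ by (2). By Proposition 2.1, $\Lambda_{k+1}$ is symmetric and $C_{k+1}=\Pi_S\widetilde C_k$. Hence, at the point $X_{k+1}$,

$$\begin{aligned}\nabla_CP&=2\,\Pi_S(C_{k+1}-D_{k+1}^\top Y)=2\mu_k(C_k-C_{k+1}),\\ \nabla_DP&=2D_{k+1}\Lambda_{k+1}-2YC_{k+1}^\top=2Y(C_k-C_{k+1})^\top+2\lambda_k(D_k-D_{k+1}),\\ \nabla_\Lambda P&=D_{k+1}^\top D_{k+1}-I=0.\end{aligned} \tag{12}$$

Thus $\|\nabla P(X_k)\|\le c_1s_k$.

*Step 2: a lower bound on the step.* Take $H$ from Lemma 4.1 and a positive integer $q\ge\deg H$. Since $X_k$ is bounded, (9) at $X_k$ gives

$$1/r_k\le c_2^{\,q}\,(1+s_k/r_k)^q .$$

With $u_k=r_k^{1/q}$, this says that $u_k^{q-1}\le c_2(u_k^q+s_k)$. Since $u_k\to0$, there is $k_0$ such that

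$$u_k^{q-1}\le2c_2s_k\qquad(k\ge k_0). \tag{13}$$

*Step 3: summation.* By (11) and (13), for $k\ge k_0$,

$$s_{k+1}^2\le\frac{u_k^q-u_{k+1}^q}{a}\le\frac qa\,u_k^{q-1}(u_k-u_{k+1})\le c_3\,s_k(u_k-u_{k+1}).$$

The arithmetic–geometric mean inequality gives $2s_{k+1}\le s_k+c_3(u_k-u_{k+1})$. Summing over $k_0\le k\le k_1$ yields

$$\sum_{k=k_0}^{k_1}s_{k+1}\le s_{k_0}+c_3u_{k_0}\qquad\text{for every }k_1\ge k_0.\qquad\square$$

A sequence of finite length is Cauchy, and Theorem 3.2 applies to its limit. This proves the main result of [2].

**Corollary 4.3.** *For any data $Y$, any starting point and any weights $\lambda_k,\mu_k\in[a,b]\subset(0,\infty)$, every sequence generated by Algorithm 2 converges to a stationary point of $L$.*

**Remark 4.4.** The degenerate case $\lambda=0$ needs no new argument. The penalty disappears, so the limits in Theorem 3.2 follow from continuity. In Theorem 4.2, take $S$ to be the set of all indices.

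## References

[1] J.-F. Cai, H. Ji, Z. Shen, G.-B. Ye, Data-driven tight frame construction and image denoising, Appl. Comput. Harmon. Anal. 37 (2014) 89–105.

[2] C. Bao, H. Ji, Z. Shen, Convergence analysis for iterative data-driven tight frame construction scheme, Appl. Comput. Harmon. Anal. 38 (2015) 510–523.

[3] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality, Math. Oper. Res. 35 (2010) 438–457.

[4] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007) 556–572.

[5] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, J. Optim. Theory Appl. 109 (2001) 475–494.

[6] S. Ravishankar, Y. Bresler, $\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees, arXiv:1501.02859.

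[7] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459–494.

[8] T. Blumensath, M.E. Davies, Iterative thresholding for sparse approximations, J. Fourier Anal. Appl. 14 (2008) 629–654.

[9] J. Zeng, S. Lin, Z. Xu, Sparse regularization: convergence of iterative jumping thresholding algorithm, arXiv:1402.5744.

[10] S. Hu, K. Ye, Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations, arXiv:1912.04085.

[11] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in: Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[12] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009) 5–16.

[13] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

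[14] P.M.N. Feehan, Resolution of singularities and geometric proofs of the Łojasiewicz inequalities, Geom. Topol. 23 (7) (2019); arXiv:1708.09775.

[15] M.P. Denkowski, The complex gradient inequality with parameter, arXiv:1403.7444.

[16] S. Lang, Algebra, revised 3rd edition, Springer, New York, 2002.
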